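# The exact spectral limit of the SOR-like iteration method for absolute value equations

Claude

*Autonomous unpublished manuscript*

*MSC:* 65F10, 65H10

*Keywords:* Absolute value equations; SOR-like method; Sharp convergence bounds; Area contraction

**Abstract.** The SOR-like iteration method for $Ax-|x|=b$ is known to converge for suitable parameters when $\|A^{-1}\|<1$. We determine how far beyond this bound convergence is possible. If the method converges, with one fixed parameter, for all right-hand sides and all initial vectors, then $\rho(A^{-1})<2$. The constant is sharp: for each $0<\nu<2$ we give a skew-symmetric matrix of order four with $\|A^{-1}\|=\rho(A^{-1})=\nu$ for which such convergence holds for all sufficiently small parameters. For orders two and three the sharp constants are $1$ and $\sqrt3$. If the error must also decrease strictly in an inner product norm independent of $b$, as in the theorem of Ke and Ma, the sharp constant over all orders is $\pi/2$.

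## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

in which $A\in\mathbb R^{n\times n}$ is nonsingular, $b\in\mathbb R^n$, and the absolute value is taken entrywise. This equation is closely tied to interval linear systems and to the linear complementarity problem [12,14]. Its applications and solution methods are surveyed in [5].

Ke and Ma [6] introduced the variable $y=|x|$ and applied a relaxation with parameter $\omega$ to the resulting block system. Under a condition on $\omega$ and $\nu=\|A^{-1}\|$, they proved that the error of this SOR-like method decreases at each step in a weighted Euclidean norm. They asked for a wider convergence range. Chen, Yu and Han [2] analysed their condition further. Li, Chen and Han [9] and Liu, Luo, Chen and Han [11] enlarged the range to

$$\nu<1,\qquad 0<\omega<\frac{2}{1+\sqrt\nu}. \tag{1.2}$$

Guo, Wu and Li [3] studied instead the eigenvalues of the iteration matrices obtained by freezing the signs of the iterates. As remarked in [2], such information does not by itself control an iteration whose signs change. We know of no published proof of convergence for all $b$ for a matrix with $\rho(A^{-1})\ge1$.

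The matrix $A=I$ shows that the bound $\nu<1$ cannot be raised for all matrices at once. We ask how far any convergence theorem could raise it, whatever additional hypotheses on $A$ are allowed. The appropriate quantity is $\rho(A^{-1})$. It is a lower bound for every induced norm of $A^{-1}$, and it is unaffected by positive diagonal similarities, which only rescale the iterates. We obtain the following answers.

- Convergence for all $b$ and all initial vectors forces $\rho(A^{-1})<2$. Every smaller positive value occurs in order four, with small $\omega$. In orders two and three the exact limits are $1$ and $\sqrt3$.
- If the error also decreases strictly in an inner product norm independent of $b$, the exact limit over all orders is $\pi/2$.
- When $\rho(A^{-1})$ is close to $2$, our example of order four converges although no norm independent of $b$ makes its error decrease at every step.

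All our examples are normal, so they satisfy $\|A^{-1}\|=\rho(A^{-1})$.

By the third statement, the usual contraction argument cannot handle the extremal example. We use contraction of areas instead. For continuously differentiable vector fields this idea is found in the work of Hartman and Olech [4] and Li and Muldowney [8]. Singular value criteria for Lurie systems appear in [13]. Our vector fields are nonsmooth, and we need uniformity in $b$, so we give a full proof. The necessary conditions use Young's eigenvalue relation [16] and Kellogg's argument for $P$-matrices [7]. The constant $\pi/2$ also occurs in the matrix cube theorem of Ben-Tal and Nemirovski [1], which suggested Theorem 3.2. The matrix $T$ in Example 1 was used by Rump [15] in his study of the sign-real spectral radius.

Section 2 fixes the notation. Section 3 proves the upper limits and a new convergence criterion. Section 4 constructs the extremal examples, and Section 5 contains some final comments.

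## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the standard inner product. The spectral radius is $\rho$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The vector of ones is $\mathbf 1$. Let $\mathcal S$ be the set of diagonal matrices with diagonal entries $\pm1$, and let $\mathcal D$ be its convex hull. Throughout,

$$B=A^{-1},\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

We use two known results on the AVE.

**Proposition 2.1** [14]. *If $A-D$ is nonsingular for all $D\in\mathcal D$, then (1.1) has exactly one solution for each $b$.*

**Proposition 2.2** [11, Theorem 3.1]. *Under (1.2), for each $b$ the AVE has exactly one solution $x^*$, and the iteration (3.1) below converges to $(x^*,|x^*|)$ from all initial vectors.*

The next facts are standard. The first holds because the determinant is affine in each diagonal entry of $D$. For the second and third, see [10].

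**Lemma 2.1.**

(1) *If $\det(I-BD)>0$ for all $D\in\mathcal S$, then the same holds for all $D\in\mathcal D$.*

(2) *The functions $\sigma_1$ and $\sigma_1+\sigma_2$ are norms, and hence convex.*

(3) *For orthonormal $p,q$, the number $\langle p,Jp\rangle+\langle q,Jq\rangle$ is at most the sum of the two largest eigenvalues of $(J+J^\top)/2$.*

(4) *If $g$ is a real absolutely continuous function, then $|g|'=\operatorname{sgn}(g)g'$ almost everywhere, where $\operatorname{sgn}0=0$.*

## 3. Limits of the SOR-like iteration method

**Method 3.1** (The SOR-like iteration method [6]). Fix $\omega>0$. Starting from $x^{(0)},y^{(0)}\in\mathbb R^n$, set

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega B(y^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{3.1}$$

For a solution $x^*$ of (1.1), write

$$e_k=(e_k^x,e_k^y)=(x^{(k)}-x^*,\ y^{(k)}-|x^*|).$$

**Definition 3.1.** The pair $(A,\omega)$ is *convergent* if, for every $b$, the AVE has exactly one solution and $e_k\to0$ for all initial vectors. A convergent pair is *monotone* in a norm $|||\cdot|||$ on $\mathbb R^{2n}$ if, for all $b$ and all initial vectors,

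$$|||e_{k+1}|||<|||e_k|||\quad\text{whenever } e_k\ne0.$$

The norm may depend on $A$ and $\omega$.

The theorem of Ke and Ma gives monotonicity in the norm $(\|e^x\|^2+\omega^{-2}\|e^y\|^2)^{1/2}$.

Put $\alpha=1-\omega$. The map (3.1) is piecewise affine, and its pieces have the linear parts

$$G(D)=\begin{pmatrix}I&0\\ \omega D&I\end{pmatrix}\begin{pmatrix}\alpha I&\omega B\\0&\alpha I\end{pmatrix},\qquad D\in\mathcal S.$$

Block elimination gives

$$\det(\lambda I-G(D))=\det\big((\lambda-\alpha)^2I-\lambda\omega^2BD\big). \tag{3.2}$$

Given $D\in\mathcal S$, the choice $b=AD\mathbf 1-\mathbf 1$ has the solution $x^*=D\mathbf 1$. For this choice,

$$e_{k+1}=G(D)e_k\quad\text{whenever $e_k$ is sufficiently small.} \tag{3.3}$$

**Theorem 3.1.** *If $(A,\omega)$ is convergent, then $0<\omega<2$ and*

$$\rho(A^{-1})<2-\frac{\omega^2}{1+(1-\omega)^2}<2. \tag{3.4}$$

*If $n\ge2$, then also $\rho(A^{-1})<\cot\frac{\pi}{2n}$.*

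**Proof.** We first show that $\rho(G(D))<1$ for each $D\in\mathcal S$. Choose $b$ as in (3.3), and suppose that $\rho(G(D))\ge1$. The vectors $e$ with $G(D)^ke\to0$ form a proper subspace, and every error sequence tending to zero eventually lies in it.

If $\omega\ne1$, all pieces of the iteration map are nonsingular, so preimages of null sets are null. The initial vectors that give convergence then form a null set, a contradiction. If $\omega=1$, apply the same argument to $x\mapsto B(|x|+b)$, whose pieces are nonsingular. It gives $\rho(G(D))=\rho(BD)<1$.

Since $\det G(D)=\alpha^{2n}$, we get $|\alpha|<1$. Let $\mu$ be an eigenvalue of $B$ and let $m=\pm\omega^2\mu$. By (3.2) with $D=\pm I$, both roots of

$$\lambda^2-(2\alpha+m)\lambda+\alpha^2=0$$

lie in the open unit disc. Write them as $r_1^2,r_2^2$ with $r_1r_2=\alpha$. Then $m=(r_1-r_2)^2$ and $m+4\alpha=(r_1+r_2)^2$. As $(1-|r_1|^2)(1-|r_2|^2)>0$, we have

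$$|m|+|m+4\alpha|=2|r_1|^2+2|r_2|^2<2(1+\alpha^2).$$

Move $|m|$ to the right, square, and average over the two signs of $m$. This yields

$$|m|^2+16\alpha^2<\big(2(1+\alpha^2)-|m|\big)^2,\quad\text{that is,}\quad |m|<\frac{(1-\alpha^2)^2}{1+\alpha^2}.$$

Division by $\omega^2=(1-\alpha)^2$ proves (3.4).

Next, $\omega^{2n}\det(I-BD)=\det(I-G(D))>0$ for $D\in\mathcal S$. In particular, $\mu\neq\pm1$. Let $n_+(D)$ count the positive entries of $D$. Since the determinant is affine in each of the diagonal entries,

$$p(\zeta):=\det\big((\zeta+1)I-(\zeta-1)B\big)=\sum_{D\in\mathcal S}\zeta^{n_+(D)}\det(I-BD).$$

Thus $p$ has degree $n$ and positive coefficients. For $n\ge2$ it has no zero with $|\arg\zeta|\le\pi/n$, because $\operatorname{Im}p(\zeta)>0$ when $0<\arg\zeta\le\pi/n$. If $|\mu|\ge\cot\frac\pi{2n}$, however, its zero $\zeta=(1+\mu^{-1})/(1-\mu^{-1})$ satisfies

$$|\arg\zeta|\le2\arctan|\mu|^{-1}\le\pi/n.$$

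This contradiction proves the last assertion. □

For $\omega\ge1$, (3.4) forces $\rho(A^{-1})<1$. So neither over-relaxation nor the Picard iteration ($\omega=1$) can pass that bound. Monotonicity imposes a further restriction.

**Theorem 3.2.** *If $(A,\omega)$ is monotone in a norm induced by an inner product, then $\rho(A^{-1})<\pi/2$.*

**Proof.** By (3.3), each $G(D)$ with $D\in\mathcal S$ has operator norm below $1$. The formula for $G(D)$ is affine in $D$. Hence there is $q<1$ such that $|||G(D)e|||\le q\,|||e|||$ for all $D\in\mathcal D$ and all $e$.

Suppose that $B\xi=\mu\xi$ with $\xi\ne0$ and $|\mu|\ge\pi/2$. For a $2\pi$-periodic function $g$, put $\widehat g=\frac1\pi\int_0^{2\pi}\mathrm e^{-it}g(t)\,dt$. The function

$$d(t)=\frac{\pi}{2|\mu|}\operatorname{sgn}\cos(2t-\arg\mu)$$

satisfies $|d|\le1$ and

$$\frac1\pi\int_0^{2\pi}\mathrm e^{-it}d(t)\cos t\,dt=\frac1{2\pi}\int_0^{2\pi}d(t)(1+\mathrm e^{-2it})\,dt=\frac1\mu .$$

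Let $D(t)\in\mathcal D$ have the diagonal entries $d(t+\arg\xi_j)$, with $\arg0=0$. Then the function $D(t)\operatorname{Re}(\mathrm e^{it}\xi)$ has the Fourier coefficient $\xi/\mu$.

Define $g(t)=\operatorname{Re}\big(\mathrm e^{it}(\xi,\xi/\mu)\big)$ and $h(t)=G(D(t))g(t)$. Since $\alpha\xi+\omega B\xi/\mu=\xi$,

$$h(t)=\Big(\operatorname{Re}(\mathrm e^{it}\xi),\ \alpha\operatorname{Re}(\mathrm e^{it}\xi/\mu)+\omega D(t)\operatorname{Re}(\mathrm e^{it}\xi)\Big).$$

Thus $\widehat h=(\xi,\xi/\mu)$, so $g$ is the first harmonic of $h$. Bessel's inequality gives

$$\int_0^{2\pi}|||g|||^2\,dt\le\int_0^{2\pi}|||h|||^2\,dt\le q^2\int_0^{2\pi}|||g|||^2\,dt,$$

which is impossible. □

We now give the criterion that will show these limits to be exact.

**Theorem 3.3.** *Let $n\ge2$, let $H,R\in\mathbb R^{n\times n}$ be nonsingular, and set*

$$N=H^{-1}R^{-1}B,\qquad K(D)=H^\top+NDR .$$

(1) *If $\sigma_1(K(D))<2$ for all $D\in\mathcal S$, then for all sufficiently small $\omega>0$ the pair $(A,\omega)$ is convergent and monotone in an inner product norm.*

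(2) *Suppose that*

$$\det(I-BD)>0\quad\text{and}\quad\sigma_1(K(D))+\sigma_2(K(D))<4\qquad\text{for all }D\in\mathcal S. \tag{3.5}$$

*Then there are $\omega_0,C>0$ such that, for $0<\omega<\omega_0$, the pair $(A,\omega)$ is convergent and*

$$\|e_k\|\le C\,\mathrm e^{-k\omega/C}\|e_0\| \tag{3.6}$$

*for all $b$ and all initial vectors.*

**Proof.** For $c$ in the compact space $\mathcal C=[-\infty,\infty]^n$, define

$$\varphi_c(x)_j=\begin{cases}|c_j+x_j|-|c_j|,&c_j\in\mathbb R,\\ \pm x_j,&c_j=\pm\infty.\end{cases}$$

This function is jointly continuous in $(c,x)$ and $1$-Lipschitz in $x$. It satisfies $\varphi_{sc}(sx)=s\varphi_c(x)$ for $s>0$. With $c=x^*$ and $z_k=(u_k,v_k)=(R^{-1}e_k^x,Ne_k^y)$, the iteration becomes

$$u_{k+1}=\alpha u_k+\omega Hv_k,\qquad v_{k+1}=\alpha v_k+\omega N\varphi_c(Ru_{k+1}). \tag{3.7}$$

Therefore, uniformly in $c$,

$$z_{k+1}=z_k+\omega f_c(z_k)+O(\omega^2\|z_k\|),\qquad f_c(u,v)=\big(Hv-u,\ N\varphi_c(Ru)-v\big). \tag{3.8}$$

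Let $\mathcal J$ be the compact convex set of matrices

$$J(D)=\begin{pmatrix}-I&H\\NDR&-I\end{pmatrix},\qquad D\in\mathcal D,$$

and let $L\ge1$ bound their norms. Each $f_c$ is $L$-Lipschitz. Taking secant slopes shows that $f_c(z)=Jz$ for some $J\in\mathcal J$ depending on $c$ and $z$. The symmetric part of $J(D)$ has the eigenvalues $-1\pm\sigma_j(K(D))/2$, and

$$\det(\lambda I-J(D))=\det\big((1+\lambda)^2I-BD\big). \tag{3.9}$$

Under the hypothesis of (1), convexity gives $\gamma>0$ with $\langle z,Jz\rangle\le-\gamma\|z\|^2$ on $\mathcal J$. Unique solvability follows from (3.9) at $\lambda=0$ and Proposition 2.1. By (3.8),

$$\|z_{k+1}\|^2\le(1-2\gamma\omega+O(\omega^2))\|z_k\|^2 .$$

This proves (1).

Now assume (3.5). Lemma 2.1(1) and Proposition 2.1 give unique solvability. By (3.9), no $J\in\mathcal J$ has a real eigenvalue $\lambda\ge0$, since $(1+\lambda)^{-2}D\in\mathcal D$. In particular, there is $m>0$ with

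$$\|f_c(z)\|\ge m\|z\|\quad\text{for all } c,z. \tag{3.10}$$

By Lemma 2.1(2),(3), there is $\gamma>0$ such that

$$\langle p,Jp\rangle+\langle q,Jq\rangle\le-2\gamma\qquad(J\in\mathcal J;\ p,q\text{ orthonormal}). \tag{3.11}$$

Compactness then gives $\kappa>0$ such that

$$\langle p,Jp\rangle+\langle q,Jq\rangle-\kappa\langle p,q\rangle^2\le-\gamma\qquad(J\in\mathcal J;\ \|p\|=\|q\|=1). \tag{3.12}$$

Finally, put $J_c(z)=J(\operatorname{diag}\operatorname{sgn}(c+Ru))$ for $z=(u,v)$. By Lemma 2.1(4), along every absolutely continuous curve,

$$\frac d{dt}f_c(z(t))=J_c(z(t))\,z'(t)\quad\text{almost everywhere.} \tag{3.13}$$

We show that all solutions of $z'=f_c(z)$ tend to zero, and then return to (3.7).

*Step 1: the case $c\in\{0,\pm\infty\}^n$.* Here $f_c(z)=J_c(z)z$. By (3.13), both $z$ and $z'$ solve the linear equation $w'=J_c(z(t))w$. Consider their Gram determinant

$$a(t)=\|z\|^2\|z'\|^2-\langle z,z'\rangle^2.$$

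Where $a>0$, the quotient $a'/a$ is almost everywhere twice the left side of (3.11), with $J=J_c(z)$ and with $p,q$ an orthonormal basis of $\operatorname{span}\{z,z'\}$. Hence

$$a(t)\le L^2\|z(0)\|^4\mathrm e^{-4\gamma t}. \tag{3.14}$$

There is $0<\varepsilon<\min\{1,\gamma\}$ such that, for unit $p$ and $J\in\mathcal J$,

$$\|Jp\|^2-\langle p,Jp\rangle^2\le\varepsilon\quad\Longrightarrow\quad\langle p,Jp\rangle\le-\varepsilon. \tag{3.15}$$

Otherwise a passage to the limit would produce a matrix in $\mathcal J$ with a nonnegative real eigenvalue.

Let $g(t)=\mathrm e^{4\varepsilon t}\|z(t)\|^4$. Whenever $g(t)>L^2\|z(0)\|^4/\varepsilon$, (3.14) gives $a\le\varepsilon\|z\|^4$, and then (3.15) gives $g'(t)\le0$. So $g$ never exceeds this level, and

$$\|z(t)\|\le(L^2/\varepsilon)^{1/4}\mathrm e^{-\varepsilon t}\|z(0)\|.$$

*Step 2: arbitrary $c\in\mathcal C$.* Write $f=f_c$. Near the origin, $f$ agrees with the field of Step 1 obtained by replacing each nonzero $c_j$ by $\operatorname{sgn}(c_j)\infty$. Thus there is $r>0$ such that every solution entering the ball $\|z\|<r$ tends to zero. The set $\Omega$ of initial points of solutions tending to zero is therefore nonempty and open. We show that its complement is open too.

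Let $z(0)\notin\Omega$. Then $\|z(t)\|\ge r$ and, by (3.10), $\|f(z(t))\|\ge mr$ for all $t\ge0$. For $\|\delta\|\le\delta_0$, define

$$F=\int_0^1f(z(t)+s\delta)\,ds,\qquad \theta=1-\kappa\frac{\langle\delta,F\rangle}{\|F\|^2}.$$

We have $\|F-f(z+s\delta)\|\le L\|\delta\|$ for $0\le s\le1$. So we can choose $0<\delta_0\le r/2$ such that $\|F\|\ge mr/2$ and $\theta\ge1/2$ for all $t$. Let $\delta(t)$ solve

$$\delta'=\theta f(z+\delta)-f(z),\qquad \delta(0)\ne0,$$

for as long as $\|\delta\|<\delta_0$. In the following estimates, the implied constants depend only on $L,m,r,\kappa$.

Put $\bar J=\int_0^1J_c(z+s\delta)\,ds\in\mathcal J$ and $q=F/\|F\|$. By (3.13), $f(z+\delta)-f(z)=\bar J\delta$. Consequently,

$$\delta'=\bar J\delta-\kappa\langle\delta,q\rangle q+O(\|\delta\|^2).$$

In particular, $\delta'=O(\|\delta\|)$. Hence $\delta$ does not vanish, and $z'+s\delta'=F+O(\|\delta\|)$. By (3.13) and Fubini's theorem, almost everywhere,

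$$F'=\int_0^1J_c(z+s\delta)(z'+s\delta')\,ds=\bar JF+O(\|\delta\|).$$

With $p=\delta/\|\delta\|$, (3.12) now yields

$$\frac d{dt}\log\big(\|\delta\|\,\|F\|\big)=\langle p,\bar Jp\rangle+\langle q,\bar Jq\rangle-\kappa\langle p,q\rangle^2+O(\|\delta\|)\le0,$$

provided $\delta_0$ was chosen small enough. It follows that

$$\|\delta(t)\|\le\frac{2(\|f(z(0))\|+L\delta_0)}{mr}\,\|\delta(0)\|.$$

So for every sufficiently small $\delta(0)$, the inequality $\|\delta(t)\|<\delta_0$ holds for all $t\ge0$.

The curve $w=z+\delta$ satisfies $w'=\theta f(w)$ with $\theta\ge1/2$. It therefore traces the whole forward orbit of $z(0)+\delta(0)$. Since $\|w\|\ge r/2$, that point lies outside $\Omega$. The complement of $\Omega$ is open, and connectedness gives $\Omega=\mathbb R^{2n}$.

*Step 3: the iteration.* For every $c\in\mathcal C$ and every unit vector $z(0)$, there is $t>0$ with $\|z(t)\|<1/4$. Solutions depend continuously on $(c,z(0))$. By compactness, such a time can always be chosen in a fixed interval $(0,t_*]$.

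By (3.8) and the standard error estimate for Euler's method with a Lipschitz field,

$$\|z_k-z(k\omega)\|=O(\omega)\qquad(z_0=z(0),\ k\omega\le t_*+1),$$

uniformly in $c$ and in the unit vector $z_0$. Hence there are $\omega_0$ and $C_1$ with the following property for $0<\omega<\omega_0$: for some $1\le k\le(t_*+1)/\omega$,

$$\|z_k\|\le\tfrac12\|z_0\|,\qquad \|z_j\|\le C_1\|z_0\|\quad(0\le j\le k).$$

Since (3.7) is invariant under $(c,z)\mapsto(sc,sz)$, this holds for every $z_0$. Repeated application gives (3.6). □

## 4. Extremal examples

In this section we apply Theorem 3.3 to two families of normal matrices.

**Example 1.** For $\nu>0$, let

$$A_\nu=\frac{1+\sqrt2}{\nu}\begin{pmatrix}0&-1&1&-1\\1&0&-1&1\\-1&1&0&-1\\1&-1&1&0\end{pmatrix}.$$

Then $B=\nu(\sqrt2-1)T$, where $T=(\operatorname{sgn}(j-i))_{i,j=1}^4$.

**Theorem 4.1.** *We have $\|A_\nu^{-1}\|=\rho(A_\nu^{-1})=\nu$. If $0<\nu<2$, then $(A_\nu,\omega)$ is convergent and satisfies (3.6) for all sufficiently small $\omega>0$.*

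**Proof.** The matrix

$$U=\frac12\begin{pmatrix}\sqrt2&0&\sqrt2&0\\1&1&-1&1\\0&\sqrt2&0&-\sqrt2\\-1&1&1&1\end{pmatrix}$$

is orthogonal, and multiplication shows that

$$U^\top BU=\frac\nu2\operatorname{diag}(2E,\eta E),\qquad\eta=6-4\sqrt2\in(0.34,0.35).$$

This proves the first assertion. We verify (3.5) for $\nu<2$.

The principal minors of $T$ are $1$ in even orders and $0$ in odd orders. With $\tau=\nu(\sqrt2-1)<1$ and $D=\operatorname{diag}(d_j)\in\mathcal S$, it follows that

$$\det(I-BD)=\tfrac12\prod_j(1+\tau d_j)+\tfrac12\prod_j(1-\tau d_j)>0.$$

Choose $H=UH_0U^\top$ and $R=UR_0U^\top$, where

$$H_0=\operatorname{diag}(\sqrt2,\sqrt2,1,1),\qquad R_0=\operatorname{diag}(2^{1/4},2^{1/4},\sqrt\eta,\sqrt\eta).$$

Then

$$U^\top K(D)U=\Big(1-\frac\nu2\Big)H_0+\frac\nu2M,\qquad M=H_0+R_0WR_0,\qquad W=\operatorname{diag}(E,E)\,U^\top DU.$$

Since $(\sigma_1+\sigma_2)(H_0)=2\sqrt2<4$, it suffices to prove

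$$\sigma_1(M)+\sigma_2(M)\le4\qquad(D\in\mathcal S). \tag{4.1}$$

The matrices $H$ and $R$ are functions of $T^2$. Hence a signed permutation $\Pi$ with $\Pi T\Pi^\top=\pm T$ satisfies $\Pi K(D)\Pi^\top=K(\pm\Pi D\Pi^\top)$. The shift $Z:x\mapsto(x_2,x_3,x_4,-x_1)$ commutes with $T=Z+Z^2+Z^3$, and reversal of the coordinates changes $T$ to $-T$. These symmetries reduce (4.1) to four cases. Put $\beta=2^{1/4}\sqrt\eta$, so that $\beta^2=6\sqrt2-8<0.49$.

*Case 1: $D=I$.* Here $M=\operatorname{diag}(\sqrt2(I+E),\,I+\eta E)$. Its two largest singular values both equal $2$.

*Case 2: $D=\operatorname{diag}(-1,1,-1,1)$.* Here $W$ has ones on the antidiagonal and zeros elsewhere. After a permutation, $M$ consists of two copies of the positive definite block

$$\begin{pmatrix}\sqrt2&\beta\\ \beta&1\end{pmatrix}.$$

Its eigenvalues are less than $2$, because $\beta^2<2-\sqrt2$.

*Case 3: $D=\operatorname{diag}(-1,1,1,1)$.* Here

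$$M=\begin{pmatrix}\sqrt2&\sqrt2&0&0\\0&\sqrt2&\beta&0\\0&0&1&\eta\\ \beta&0&0&1\end{pmatrix},\qquad M^\top M=\begin{pmatrix}2+\beta^2&2&0&\beta\\2&4&\sqrt2\beta&0\\0&\sqrt2\beta&1+\beta^2&\eta\\ \beta&0&\eta&1+\eta^2\end{pmatrix}.$$

For $w=(4,6,2,1)^\top$ we have, entrywise,

$$M^\top Mw\le(22.7,\,34,\,9.4,\,4.7)^\top<2.4^2\,w.$$

Since $M^\top M$ is nonnegative, $\sigma_1(M)<2.4$.

The images under $M$ of the orthonormal vectors $(-1,1,0,0)^\top/\sqrt2$, $(0,0,1,0)^\top$ and $(0,0,0,1)^\top$ have the Gram matrix

$$\begin{pmatrix}1+\beta^2/2&\beta&-\beta/\sqrt2\\ \beta&1+\beta^2&\eta\\-\beta/\sqrt2&\eta&1+\eta^2\end{pmatrix}.$$

Its absolute row sums are at most $2.54<1.6^2$. The Courant–Fischer theorem gives $\sigma_2(M)<1.6$.

*Case 4: $D=\operatorname{diag}(-1,-1,1,1)$.* Let $Q=(I+E)/\sqrt2$, which is a rotation. We find

$$W=\frac12\begin{pmatrix}-1&1&1&-1\\1&1&1&1\\-1&-1&1&1\\1&-1&1&-1\end{pmatrix},\qquad \operatorname{diag}(I,Q)^\top W\operatorname{diag}(I,Q)=\frac1{\sqrt2}\begin{pmatrix}X&I\\-I&X\end{pmatrix},$$

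where $X=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix}$ is symmetric with eigenvalues $\pm1$. So $M$ is orthogonally similar to $\operatorname{diag}(M_+,M_-)$, where

$$M_\pm=\begin{pmatrix}\sqrt2\pm1&\beta/\sqrt2\\-\beta/\sqrt2&1\pm\eta/\sqrt2\end{pmatrix}.$$

The symmetric part of $M_+$ shows that $\sigma_2(M_+)\ge1+\eta/\sqrt2>1.2$, whereas $\|M_-\|_F^2<1.25<1.2^2$. Therefore the two largest singular values belong to $M_+$, and

$$(\sigma_1(M)+\sigma_2(M))^2=\|M_+\|_F^2+2\det M_+=(4\sqrt2-2)^2+2\beta^2<15.$$

This proves (4.1), and Theorem 3.3(2) applies. □

Near the limit, this convergence is not monotone in any norm.

**Proposition 4.1.** *There is $\nu_0<2$ such that, for $\nu_0<\nu<2$, no pair $(A_\nu,\omega)$ is monotone in any norm.*

**Proof.** Suppose that monotone pairs exist along a sequence $\nu\uparrow2$. By (3.4), their parameters satisfy $\omega\to0$. By (3.3), every product of matrices $G(D)$ with $D\in\mathcal S$ has spectral radius at most $1$.

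In the coordinates (3.7), with $H$ and $R$ as above, $G(D)$ becomes $I+\omega J(D)+O(\omega^2)$. Let $D_1=\operatorname{diag}(-1,1,1,1)$. Passing to the limit in $G(I)^{\lfloor t/\omega\rfloor}G(D_1)^{\lfloor s/\omega\rfloor}$ gives, at $\nu=2$,

$$\rho\big(\mathrm e^{tJ(I)}\mathrm e^{sJ(D_1)}\big)\le1\qquad(s,t\ge0). \tag{4.2}$$

Express $u$ and $v$ in the basis $U$. Then $J(I)$ is the orthogonal direct sum of

$$\begin{pmatrix}-I&\sqrt2I\\ \sqrt2E&-I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-I&I\\ \eta E&-I\end{pmatrix}.$$

The eigenvalues of the second block have negative real parts. The first block is normal, with eigenvalues $\pm i$ and $-2\pm i$. Its invariant plane for $\pm i$ is $\mathcal P=\{(p,Qp):p\in\mathbb R^2\}$.

Let $P$ be the orthogonal projector onto $\mathcal P$. Replace $t$ by $t+2\pi j$ in (4.2) and let $j\to\infty$. We obtain $\rho(\Theta P\mathrm e^{sJ(D_1)})\le1$ for every rotation $\Theta$ of $\mathcal P$.

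Take $p=(1,2)^\top/\sqrt5$ and the unit vector $z=(p,Qp)/\sqrt2\in\mathcal P$. The matrix $M$ of Case 3 gives

$$\langle z,J(D_1)z\rangle=-1+\frac12\Big\langle Qp,\ \sqrt2\begin{pmatrix}1&1\\0&1\end{pmatrix}p\Big\rangle=\frac1{10}.$$

Thus $\|P\mathrm e^{sJ(D_1)}z\|>1$ for small $s>0$. Choose $\Theta$ to turn this vector into a positive multiple of $z$. Then $\Theta P\mathrm e^{sJ(D_1)}$ has an eigenvalue greater than $1$, a contradiction. □

**Example 2.** Let $n\ge3$, and let $V\in\mathbb R^{n\times2}$ have the rows

$$v_j^\top=\sqrt{2/n}\,\big(\cos(j\pi/n),\ \sin(j\pi/n)\big),\qquad j=0,\dots,n-1.$$

Then $V^\top V=I$. Put $P=I-VV^\top$ and define $A$ by

$$A^{-1}=\nu VEV^\top+\varepsilon P,\qquad0<\varepsilon<\nu.$$

This matrix is normal, and $\|A^{-1}\|=\rho(A^{-1})=\nu$.

**Theorem 4.2.** *Let $A$ be as in Example 2.*

(1) *Fix $0<\nu<\pi/2$. If first $n$ is chosen large enough, then $\varepsilon$ small enough, and then $\omega$ small enough, the pair $(A,\omega)$ is convergent and monotone in an inner product norm.*

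(2) *Fix $n=3$ and $0<\nu<\sqrt3$. If first $\varepsilon$ and then $\omega$ is chosen small enough, the pair $(A,\omega)$ is convergent.*

**Proof.** Take $R=VV^\top+\sqrt\varepsilon P$ and $H=hVV^\top+P$ with $h>0$. As $\varepsilon\to0$,

$$K(D)\to VK_0V^\top+P,\qquad K_0=hI+\frac\nu hEV^\top DV .$$

The singular values of the limit are those of $K_0$, together with $n-2$ ones.

For (1), set $h=1$. Let $p,q\in\mathbb R^2$ be unit vectors whose lines meet at the angle $\psi\in[0,\pi/2]$. For every $D\in\mathcal S$,

$$\langle p,K_0q\rangle\le\cos\psi+\nu\sum_j|\langle E^\top p,v_j\rangle|\,|\langle q,v_j\rangle|.$$

As $n\to\infty$, this Riemann sum converges, uniformly in $p$ and $q$, to

$$\frac2\pi\int_0^\pi|\sin t\,\cos(t-\psi)|\,dt=\frac2\pi(\cos\psi+\psi\sin\psi).$$

Differentiation shows that $2\cos\psi+\psi\sin\psi\le2$ and $\cos\psi+\psi\sin\psi\ge1$ on $[0,\pi/2]$. Hence

$$\cos\psi+\frac{2\nu}\pi(\cos\psi+\psi\sin\psi)\le1+\frac{2\nu}\pi<2.$$

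So Theorem 3.3(1) applies for large $n$ and small $\varepsilon$.

For (2), set $h=\sqrt2$. The matrix $S=V^\top DV$ is symmetric with $\|S\|\le1$, so $\operatorname{tr}(ES)=0$ and $\|K_0\|_F^2\le4+\nu^2$. Thus

$$\sigma_1(K_0)+\sigma_2(K_0)\le\sqrt{8+2\nu^2}<4,\qquad \sigma_1(K_0)+1\le\sqrt2+\frac{\nu}{\sqrt2}+1<4.$$

At $\varepsilon=0$, the matrix $B$ is skew-symmetric and its off-diagonal entries have modulus $\nu/\sqrt3$. Therefore

$$\det(I-BD)=1+\frac{\nu^2}3(d_1d_2+d_1d_3+d_2d_3)\ge1-\frac{\nu^2}3>0.$$

By continuity, (3.5) holds for small $\varepsilon>0$. □

The upper limits and the examples together give the exact answer.

**Corollary 4.1.** *As $(A,\omega)$ ranges over the convergent pairs of order $n\ge2$, the values of $\rho(A^{-1})$ fill exactly the interval $(0,r_n)$, where*

$$r_2=1,\qquad r_3=\sqrt3,\qquad r_n=2\quad(n\ge4).$$

*As $(A,\omega)$ ranges over the pairs of all orders that are monotone in an inner product norm, these values fill exactly $(0,\pi/2)$. In both statements, every value is attained by a normal matrix.*

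**Proof.** Theorems 3.1 and 3.2 give the upper limits. For $n=2$, use $A=\nu^{-1}I$ and Proposition 2.2. For $n=3$, use Theorem 4.2(2). For $n\ge4$, take $A=\operatorname{diag}(A_\nu,2\nu^{-1}I_{n-4})$ and apply Theorem 4.1 and Proposition 2.2 to the two uncoupled blocks. The monotone case follows from Theorem 4.2(1). □

## 5. Concluding remarks

We have found the exact limit on $\rho(A^{-1})$ for convergence of the SOR-like method, with a fixed parameter, for all right-hand sides and initial vectors. It equals $2$ from order four onward. Theorems that give strict decrease of the error in an inner product norm independent of $b$ can approach $\pi/2$ and cannot reach it. These limits describe the most favourable matrices, and $\rho(A^{-1})<2$ alone does not imply convergence.

The number $\omega_0$ in Theorem 3.3(2) comes from a compactness argument and is not explicit. By (3.4), the parameter must tend to zero as $\rho(A^{-1})\to2$. We do not know whether (3.4) is sharp for each fixed $\omega\in(0,1)$.
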